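# The Limits of Convex Fairness Penalties, with Applications to Risk Prediction for Under-represented Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk models often perform worse for some groups of patients than for others. A common remedy adds a convex fairness penalty to the training loss. Particular penalties are known to fail, which leaves open whether a better convex penalty could succeed. For group-specific models, we answer this question for all convex objectives that depend only on the score distributions in each group and outcome class, however they are tuned. Over unrestricted scores, their population solutions are exactly the monotone transformations of each group's true risk. The same rigidity holds within logistic regression if and only if the features have a linear regression on the true linear predictor. In both cases, if two groups' ROC curves do not meet, thresholding achieves equalized odds only through constant classifiers. With $p$ Gaussian features and $n\gg p$ patients, the largest AUC reduction that a convex objective can cause, short of erasing or reversing the score, has exact order $1/\log(n/p)$. For an under-represented group in the Gaussian discriminant model, no performance-based penalty improves on least squares. The smallest limiting AUC disparity is therefore obtained by ignoring fairness and fitting each group separately. Finally, we show that deterministic linear rules do contain an optimal equalized-odds classifier, and we give a polynomial-time algorithm with finite-sample guarantees.

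**Key words:** algorithmic fairness, convex order, equalized odds, joint estimation, under-represented population.

## 1. Introduction

### 1.1 Applied Context

Clinical risk scores help determine who is monitored and who receives scarce care. When a score discriminates poorly in one group, that group bears more of the errors. In a study of COVID-19 mortality, Do et al. (2021) reported an area under the ROC curve (AUC) of about 0.85 for patients aged 50–64. For patients aged 85 and over, who made up 8% of the cohort, it was about 0.66.

Such a gap has two possible sources. The features may be less informative in one group, or the group may be too small for its model to be estimated well. Do et al. proposed a Joint Fairness Model (JFM), which gives each group its own logistic regression. The regressions are linked by a similarity penalty and by a convex penalty intended to equalize false positive and false negative rates. An analyst using this approach needs to know whether a convex fairness term can remove either source of disparity.

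### 1.2 Existing Approaches

Equalized odds requires equal false positive rates (FPRs) and true positive rates (TPRs) across groups (Hardt et al., 2016). Constraints on such rates are nonconvex, so in-process methods often use convex substitutes. These include covariance constraints (Zafar et al., 2017), differences of class-conditional mean scores (Bechavod and Ligett, 2017; Donini et al., 2018), convex bounds on rates (Wu et al., 2019) and pairwise penalties (Berk et al., 2017; Do et al., 2022).

The JFM penalizes differences of mean scores, on the grounds that they bound differences of mean predicted risks (Do et al., 2021, Proposition 2.1). That bound does not hold in general. The score $0$ has the same mean as a score equal to $2$ with probability $1/3$ and $-1$ otherwise, yet their mean predicted risks are $0.5$ and $0.473$.

Lohaus et al. (2020) and Bendekgey and Sudderth (2021) showed that common relaxations can give unfair or degenerate classifiers. Cruz and Hardt (2024) found empirically that in-process methods do not improve on post-processing. On the positive side, Song et al. (2026) characterized consistent surrogates for demographic parity and equal opportunity, each of which constrains one rate per group. It is also known that monotone adjustments of a fixed score cannot generally give equalized odds (Hardt et al., 2016; Kallus and Zhou, 2019). In-process methods appear to escape this restriction because they refit the model.

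In this paper, we determine everything that a convex performance-based objective can produce, and show that refitting does not escape it. Section 2 formulates the problem. Section 3 characterizes the population solutions. Section 4 gives sharp asymptotic results, including a bound that holds simultaneously for all convex objectives. Section 5 presents an algorithm that does achieve equalized odds. Section 6 returns to the COVID-19 example, and Section 7 concludes.

## 2. Problem Formulation

Consider $K\ge2$ groups with observed membership. In group $k$, the pair $(X,Y)\in\mathbb R^p\times\{0,1\}$ has law $P_k$, and $X$ given $Y=y$ has law $P_{ky}$. The corresponding expectations are $E_k$ and $E_{ky}$. The true risk $\eta_k(x)=P_k(Y=1\mid X=x)$ is assumed to lie in $(0,1)$. Write $\sigma(t)=1/(1+e^{-t})$.

A model $f=(f_1,\dots,f_K)$ assigns a score $f_k\in\mathcal H_k$ to each group. The class $\mathcal H_k$ is either *unrestricted* (all integrable functions) or *linear* (all functions $c+b^Tx$). Scores that agree almost surely are identified.

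**Definition 1.** A *convex performance-based objective* is a convex, lower semicontinuous map $F:L^1(0,1)^{2K}\to(-\infty,\infty]$ that depends only on the distribution of each argument. We write $F(f)$ for its value at the $2K$ distributions of $f_k(X)$ under $P_{ky}$. A model is *attainable* if it is the unique minimizer over $\prod_k\mathcal H_k$ of some such $F$.

For example, let
$$\mathcal L(f)=\sum_kE_k\{\log(1+e^{f_k})-Yf_k\}.$$
The likelihood and fairness terms of the JFM are
$$\mathcal L(f)+\lambda_{\rm F}\sum_{j<k}\sum_y|E_{jy}f_j-E_{ky}f_k|.$$
The definition also covers the other convex substitutes in Section 1.2, convex AUC surrogates, hard constraints, and their sums and maxima. It does not cover penalties on coefficients, such as the lasso and fusion terms.

The objective $F$ may be chosen with full knowledge of the $P_k$, so all tuning is allowed. Uniqueness is automatic when $F$ contains the strictly convex term $\mathcal L$. If $F$ has several minimizers, the one of least $L^2$ norm is attainable.

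Write $g\preceq_k f_k$ if
$$E_{ky}\varphi(g)\le E_{ky}\varphi(f_k)\quad\text{for all convex }\varphi\text{ and }y=0,1.$$
Thus $g$ has the same class means as $f_k$ and is less dispersed in both classes.

**Proposition 2.1.** *A model $f$ is attainable if and only if, for every $k$, no $g\in\mathcal H_k$ other than $f_k$ satisfies $g\preceq_k f_k$.*

Proof: See Appendix A.

The condition involves one group at a time, so we also call an individual score attainable. Other groups can affect which attainable score group $k$ receives, but they cannot enlarge the set. The proposition applies equally to empirical distributions.

## 3. Population Properties of Convex Fair Estimates

The first result needs no model for the features or the risk.

**Theorem 3.1.** *In the unrestricted class, $f_k$ is attainable if and only if $f_k=h(\eta_k)$ almost surely for a nondecreasing or nonincreasing function $h$.*

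Proof: See Appendix A.

A convex penalty can therefore rescale a group's risk, merge adjacent risk levels, or reverse the whole ranking. It can do nothing else.

**Theorem 3.2.** *Suppose $\eta_k=\sigma(S)$, where $S=\beta_0+\beta^TX$ with $\beta\ne0$, and $X$ has a finite, nonsingular covariance matrix. In the linear class, every score $aS+c$ is attainable. These are the only attainable scores if and only if*
$$E_k(X\mid S)\text{ is affine in }S.\tag{1}$$

Proof: See Appendix A.

Condition (1) holds for Gaussian and elliptical features and in the Gaussian discriminant model. In high dimensions it holds approximately for most directions under mild conditions (Hall and Li, 1993). Its sufficiency extends the argument of Li and Duan (1989) for a single convex loss. Ross (1978) proved a related characterization in portfolio theory.

Let ${\rm ROC}_k$ be the optimal ROC curve of group $k$. By the Neyman–Pearson lemma, the (FPR, TPR) pairs of all randomized classifiers form the region
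$$\mathcal Z_k=\{(\alpha,\rho):1-{\rm ROC}_k(1-\alpha)\le\rho\le{\rm ROC}_k(\alpha)\}.$$

**Corollary 3.1.** *Suppose group 1 uses the unrestricted class, or satisfies the conditions of Theorem 3.2 together with (1). Let $f$ be attainable.*

*(a) Every rule $\mathbb I(f_1>t)$ has its operating point on the boundary of $\mathcal Z_1$. If $f_1$ has no atoms, its AUC equals the optimal AUC or one minus it.*

*(b) If ${\rm ROC}_1>{\rm ROC}_2$ on $(0,1)$, then the rules $\mathbb I(f_1>t_1)$ and $\mathbb I(f_2>t_2)$ satisfy equalized odds only when both are constant.*

Proof: See Appendix A.

In particular, the violation of equalized odds is at least the distance from group 2's operating point to the boundary of $\mathcal Z_1$, whatever the strength of the penalty.

The dependence of the fit on the true risk alone is stable under approximation, even for nonconvex model classes. Put $\|f\|_1=\sum_kE_k|f_k|$.

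**Proposition 3.1.** *Let $\mathcal P$ be a convex performance-based penalty that is $\Lambda$-Lipschitz in $\|\cdot\|_1$. Suppose $f$ minimizes $\mathcal L+\mathcal P$ to within $\varepsilon$ over an arbitrary set $\mathcal H$ of integrable models. With $\bar f_k=E_k(f_k\mid\eta_k)$,*
$$2\sum_kE_k\{\sigma(f_k)-\sigma(\bar f_k)\}^2\le\varepsilon+(1+\Lambda)\inf_{g\in\mathcal H}\|g-\bar f\|_1.$$

Proof: See Appendix A.

## 4. Asymptotic Properties of Convex Fair Estimates

Population results do not rule out a penalty that exploits sampling noise or becomes more extreme as the sample grows. We now consider linear scores fitted to independent samples. Fix one group, with $n$ independent observations.

*Assumption 1.* After an invertible affine change of features, $X=(S,Z)$, where $Z\sim N(0,I_{p-1})$ is independent of $(S,Y)$. The law of $(S,Y)$ is fixed, and the risk is strictly increasing in $S$. Given $Y=y$, $S$ has density $q^{(y)}(s)=\exp\{-s^2/2+V_y(s)\}$, where $V_y'$ is continuous and bounded.

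This includes logistic regression with Gaussian features and fixed signal strength. It also includes the *Gaussian discriminant model*, in which $S\mid Y=y\sim N(\mu_y,1)$ with $\Delta=\mu_1-\mu_0>0$. Let $\pi_y=P(Y=y)$.

Define the *tilt* of the score $c+aS+w^TZ$ as $\tau=\|w\|/|a|$, with $\tau=\infty$ if $a=0$. For $a>0$ the population AUC depends only on $\tau$. It falls below the optimum by an amount of order $\tau^2$ as $\tau\to0$ (Appendix B).

**Theorem 4.1.** *Under Assumption 1, let $p\to\infty$ and $n/p\to\infty$. Let $T_n$ be the supremum of $\tau^2$ over all nonconstant linear scores attainable for the empirical distribution. There are constants $0<c<C$, depending only on the law of $(S,Y)$, such that*
$$P\left\{\frac c{\log(n/p)}\le T_n\le\frac C{\log(n/p)}\right\}\to1.$$

Proof: See Appendix B.

The upper bound holds on a single event for all convex performance-based objectives, including nonsmooth ones chosen after seeing the data. The lower bound is reached by a quadratic objective with a cap on the largest score in one class.

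A well-represented group thus keeps its optimal ranking, unless its score is erased or reversed. We next ask whether a fairness term can improve the ranking of an under-represented group.

*Assumption 2.* Recoding the group's features by an invertible affine map does not change the fitted score of any patient.

This holds for a unique minimizer of any performance-based objective, convex or not, and is preserved by cross-validation of such fits. The fit may depend arbitrarily on the other groups' data.

**Theorem 4.2.** *Under Assumptions 1 and 2, let $p/n\to\kappa\in(0,1)$, and let $\hat\tau$ be the tilt of the fitted score.*

*(a) Put $D=\sum_y\pi_y{\rm KL}\{q^{(y)}\,\|\,N(0,1)\}$. Then $P(\hat\tau^2>x)\to1$ for every $x<(e^{2D/\kappa}-1)^{-1}$.*

*(b) In the Gaussian discriminant model, $P(\hat\tau^2>x)\to1$ for every*
$$x<\tau_\kappa^2:=\frac{\kappa}{1-\kappa}\left(1+\frac1{\pi_0\pi_1\Delta^2}\right).$$
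*For least squares fitted to this group alone, $\hat\tau^2\to\tau_\kappa^2$ in probability.*

Proof: See Appendix B.

Mai and Liao (2019) and Taheri et al. (2020) showed that least squares is optimal among fixed convex losses in such mixtures. Part (b) allows nonconvex penalties, data-driven tuning and unlimited majority data. Combining it with Theorem 4.1 gives the exact limit of convex fairness penalties under under-representation. Let $\Phi$ be the standard normal distribution function.

**Corollary 4.1.** *Suppose two groups follow the same Gaussian discriminant model, with $p\to\infty$, $p/n_1\to0$ and $p/n_2\to\kappa\in(0,1)$. Consider any empirically attainable linear fit whose second component satisfies Assumption 2. For every $\delta>0$, with probability tending to one, either ${\rm AUC}_1\le1/2$ or*
$${\rm AUC}_1-{\rm AUC}_2\ge\Phi\!\left(\frac\Delta{\sqrt2}\right)-\Phi\!\left(\frac\Delta{\sqrt{2(1+\tau_\kappa^2)}}\right)-\delta.$$
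*Group-separate least squares attains this limiting disparity.*

Proof: A score with $a>0$ has AUC $\Phi\{\Delta/\sqrt{2(1+\tau^2)}\}$, and any other score has AUC at most $1/2$. Apply Theorem 4.1 to group 1 and Theorem 4.2(b) to group 2. ∎

## 5. A Rotation Algorithm for Equalized Odds

Hardt et al. (2016) reach interior points of $\mathcal Z_k$ by randomizing decisions. Cotter et al. (2019) replace randomization by hashing, and Tang and Zhang (2022) study when deterministic fair rules exist. In a logistic model, a linear rule suffices. The obstruction in Section 3 is therefore due to the objective and not to the model class.

**Theorem 5.1.** *Suppose that, in each group, $\eta_k=\sigma(S_k)$ with $S_k$ linear, and $(S_k,X_j)$ has a joint density for some feature $j$. Every point of $\mathcal Z_k$ is attained by a constant rule or by a rule*
$$\mathbb I(S_k\cos\omega+X_j\sin\omega>t),\qquad\omega\in[0,\pi].$$
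*Hence deterministic group-specific linear rules match the best randomized equalized-odds classifier, for any misclassification costs.*

Proof: See Appendix C.

To use this result, fit pilot scores $s_k$ on separate data, for example with the JFM's sparsity and similarity penalties. Hold out $m_{ky}\ge m$ patients in each group and class. Let the cost of an operating point be $\mathcal R(\alpha,\rho)=c_0\alpha+c_1(1-\rho)$, where $c_0,c_1\ge0$ and $c_0+c_1=1$.

**Algorithm 1 (Rotation).**

1. For $\alpha\in[0,1)$ and $\omega\in[0,\pi]$, consider the rule $\mathbb I(s_k\cos\omega+X_j\sin\omega>t)$. Take $t$ to be the $(\lfloor\alpha m_{k0}\rfloor+1)$th largest value of this score among group $k$'s held-out negatives. Let $\hat\rho_k(\alpha,\omega)$ be its held-out TPR.
2. Minimize $\mathcal R(\alpha,\rho)$ subject to $\max_k\hat\rho_k(\alpha,\pi)\le\rho\le\min_k\hat\rho_k(\alpha,0)$. Only the values $\alpha=i/m_{k0}$ need checking. If the problem is infeasible or a constant rule is cheaper, return the best constant rule.
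3. In each group, bisect over the angles at which two held-out patients exchange ranks, to find $\omega_k$ with $|\hat\rho_k(\alpha,\omega_k)-\rho|\le1/m_{k1}$. Return these rules.

**Theorem 5.2.** *Suppose each $(s_k(X),X_j)$ has a joint density, and the ROC curve of $s_k$ lies at most $e$ below ${\rm ROC}_k$. Algorithm 1 runs in polynomial time. Let $\gamma=C\sqrt{\log(2K/\delta)/m}$, where $C$ is an absolute constant. With probability at least $1-\delta$, the groups' FPRs and TPRs agree to within $\gamma$, and every group's cost is at most*
$$\min_{z\in\cap_k\mathcal Z_k}\mathcal R(z)+2e+\gamma.$$

Proof: See Appendix C.

The fairness guarantee depends on neither $p$ nor the correctness of the pilot model. Borrowing strength across groups enters only through $e$.

## 6. COVID-19 Risk Prediction Illustration

To indicate the size of these effects, we use Gaussian discriminant models whose optimal AUCs equal the JFM values reported by Do et al. (2021). This is a calculation under an idealized model, not a reanalysis of their data.

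The AUCs $0.852$ and $0.672$ of the youngest and oldest groups correspond to $\Delta=1.48$ and $\Delta=0.63$. At its balanced threshold, the oldest group has sensitivity and specificity $0.624$. Every point on the youngest group's ROC curve has sensitivity or specificity of at least $0.770$. By Corollary 3.1, every convex performance-based penalty then leaves an error-rate gap above 14 percentage points.

Suppose instead that both groups have optimal AUC $0.852$ and balanced outcomes, but the minority has two patients per feature. By Corollary 4.1, the majority's limiting AUC is $0.852$ while the minority's is at most $0.703$.

## 7. Conclusions and Discussion

We characterized the group-specific scores that convex performance-based objectives can produce. In the settings studied, these objectives can neither remove an intrinsic gap between ROC curves nor close a gap caused by under-representation. Designing a new convex penalty does not change this.

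The results do not cover group-blind models, or randomized classifiers such as those of Agarwal et al. (2018). For linear scores, Theorem 3.2 shows that rankings can move when (1) fails, and the rates in Section 4 rely on Gaussian nuisance features.

Our results also do not contradict the AUC gains reported for the JFM, whose sparsity and similarity penalties fall outside Definition 1 and Assumption 2. They suggest using those penalties to estimate each group's risk as well as possible, and imposing error-rate parity in a separate step. That step lowers accuracy in the better-predicted group, so whether to take it remains a clinical decision.

## Appendix A. Proofs for Sections 2 and 3

We drop the group index when only one group is involved.

### Proof of Proposition 2.1

By Ryff (1965, 1967), the functions in $L^1(0,1)$ that are below $U$ in convex order form the closed convex hull of the functions distributed as $U$. Hence $F$ cannot increase when one argument decreases in convex order. If $g\preceq_kf_k$, replacing $f_k$ by $g$ does not increase $F$, so uniqueness forces $g=f_k$.

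Conversely, add to $\mathcal L$ the constraint that each argument be below the corresponding distribution of $f$ in convex order. This constraint is closed and convex. Under the stated condition, $f$ is its only feasible point. ∎

### Proof of Theorem 3.1

*Necessity.* We use a transfer argument in the spirit of Landsberger and Meilijson (1994), arranged to preserve two means at once. For a set $A$ of positive probability, let
$$J(A)=\{E(a\eta)/E(a):0\le a\le\mathbb I_A,\ E(a)>0\}.$$
This is an interval. It contains every value strictly between the essential infimum and supremum of $\eta$ on $A$, and it contains either endpoint if that endpoint is an atom. Thus $\eta(x)\in J(A)$ for almost every $x\in A$.

Let $f$ be attainable. Take $s<t$ such that $A=\{f\le s\}$ and $B=\{f\ge t\}$ have positive probability. Suppose $J(A)$ meets $J(B)$. After rescaling, there are $0\le a\le\mathbb I_A$ and $0\le b\le\mathbb I_B$ with $Ea=Eb>0$ and $E(a\eta)=E(b\eta)$. Hence $E_ya=E_yb$ for both $y$.

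Put $g=f+\frac{t-s}2(a-b)$. If $\varphi$ is convex and $d$ is a subgradient at $(s+t)/2$, then pointwise
$$\varphi(g)-\varphi(f)\le d\,\tfrac{t-s}2(a-b).$$
So $g\preceq f$ and $g\ne f$, contradicting Proposition 2.1.

The intervals $J(A)$ and $J(B)$ are therefore disjoint. Their order is the same for any two pairs $(s,t)$ and $(s',t')$, as comparison with $(s\wedge s',t\vee t')$ shows. Now let $s,t$ range over the rationals. Outside a null set, $f(x)<f(x')$ either always implies $\eta(x)<\eta(x')$ or always implies $\eta(x)>\eta(x')$. Thus $f$ is a monotone function of $\eta$.

*Sufficiency.* Negation preserves $\preceq$, so take $f=h(\eta)$ with $h$ nondecreasing. Let $g\preceq f$. Then $g$ is below $f$ in convex order under $P$, and $E(g\eta)=E(f\eta)$.

If $U_t=\{\eta>t\}$ has probability in $(0,1)$, choose $c$ with $f\ge c$ on $U_t$ and $f\le c$ elsewhere. Then
$$E(g\,\mathbb I_{U_t})\le E(g-c)_++cP(U_t)\le E(f-c)_++cP(U_t)=E(f\,\mathbb I_{U_t}).$$
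The outer inequality is trivial if $P(U_t)$ is $0$ or $1$. Integrating over $t\in(0,1)$ gives $E(g\eta)\le E(f\eta)$, which is an equality. So equality holds for almost every $t$, and for every $t$ by right continuity.

It follows that $E(g\mid\eta)=f$. Since also $E\sqrt{1+g^2}\le E\sqrt{1+f^2}$, strict conditional Jensen gives $g=f$. ∎

### Proof of Theorem 3.2

The scores $aS+c$ are attainable by Theorem 3.1 and Proposition 2.1. Since $X$ and $Y$ are independent given $S$, Jensen's inequality gives $E(f\mid S)\preceq f$. Under (1), $E(f\mid S)$ has the form $aS+c$ for every linear $f$, so an attainable $f$ equals it.

For the converse, let $\Psi$ be smooth with compact support. For small $|\epsilon|$, the function $\log(1+e^t)+\epsilon\Psi(t)$ is strictly convex. Add $\epsilon E\Psi(f)$ to the group's logistic loss. The stationarity equations are
$$E[R\{\sigma(f)-\sigma(S)+\epsilon\Psi'(f)\}]=0\quad\text{for all linear scores }R.$$
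Their Jacobian at $(f,\epsilon)=(S,0)$ is the positive definite information matrix. The implicit function theorem gives a differentiable path of solutions $f_\epsilon$, each of which is attainable.

If every attainable score lies in ${\rm span}(1,S)$, so does the derivative $\dot f$ at zero. Differentiating the equations gives
$$E[R\{\sigma'(S)\dot f+\Psi'(S)\}]=0.$$
Let $R$ be the residual of $X_j$ after projection on ${\rm span}(1,S)$ with weight $\sigma'(S)$. Then $E\{R\Psi'(S)\}=0$ for every $\Psi$. The finite signed measure $E\{R\,\mathbb I(S\in\cdot)\}$ has zero distributional derivative. It is thus a multiple of Lebesgue measure, and hence zero. So $E(R\mid S)=0$ for each $j$, which is (1). ∎

### Proof of Corollary 3.1

The score $f_1$ is monotone in $\eta_1$. Each threshold rule is therefore a Neyman–Pearson test or the complement of one. Without atoms, $f_1$ ranks almost every pair as $\eta_1$ does, or reverses almost every pair. This proves (a).

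For (b), $0<\eta_k<1$ implies ${\rm ROC}_k(0)=0$. Thus $\mathcal Z_2$ meets the boundary of $\mathcal Z_1$ only at $(0,0)$ and $(1,1)$. ∎

### Proof of Proposition 3.1

As above, $\bar f_k\preceq_kf_k$, so $\mathcal P(\bar f)\le\mathcal P(f)$. Since $\mathcal L$ is 1-Lipschitz, every $g\in\mathcal H$ satisfies
$$\mathcal L(f)-\mathcal L(\bar f)\le\varepsilon+(1+\Lambda)\|g-\bar f\|_1.$$
Because $E_k(f_k-\bar f_k\mid\eta_k)=0$, the left side equals $\sum_kE_k{\rm KL}\{{\rm Ber}(\sigma(\bar f_k))\,\|\,{\rm Ber}(\sigma(f_k))\}$. Apply Pinsker's inequality. ∎

## Appendix B. Proofs for Section 4

For the AUC expansion, let $d$ be the density of $S_1-S_0$, where the $S_y\sim q^{(y)}$ are independent. With $G$ an independent standard normal variable,
$${\rm AUC}(\tau)=P(S_1-S_0>\sqrt2\tau G)={\rm AUC}(0)-d'(0)\tau^2+o(\tau^2).$$
Here $d'(0)=\frac12\int q^{(0)}q^{(1)}(V_1-V_0)'>0$.

We use Gordon's comparison inequality in the following form (Gordon, 1988; Thrampoulidis et al., 2015). Let the matrix $\mathbf G$ and the vectors $g,h$ have independent standard normal entries. For compact index sets and continuous $\psi(u,t,z)$,
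$$P\Big[\min_{u,t}\max_z\{z^T\mathbf Gu+\psi\}<0\Big]\le2P\Big[\min_{u,t}\max_z\{\|u\|g^Tz+\|z\|h^Tu+\psi\}\le0\Big].\tag{2}$$
The auxiliary index $t$ does not enter the covariances being compared.

### Proof of Theorem 4.1

We construct one score with small tilt and trimmed extremes, and show that it is less dispersed than every score with much larger tilt.

Put $L=\log(n/p)$ and $\epsilon=\sqrt{p/n}=e^{-L/2}$. Condition on the labels; both class sizes may be taken to be of order $n$. Write $\mathbf S$ and $\mathbf Z$ for the data, and "whp" for "with probability tending to one". We will choose a small constant $\nu$ and then a large constant $A>1$. Unsubscripted constants $c,C$ depend on neither, and all bounds are for sufficiently large $n$.

*Preliminaries.* Fix a class, with size $m$ and density $q$. We treat its upper tail. The lower tail is handled by replacing $S$ with $-S$, so there are four tails in total.

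For $v\in[0,1]$, let $q_v$ be the density of $S+\sqrt vG$, and let $H_v(t)=E(S+\sqrt vG-t)_+$. Completing the square gives
$$q_v(t)=(1+v)^{-1/2}e^{-t^2/\{2(1+v)\}}\,E\exp V\!\left(\tfrac t{1+v}+\sqrt{\tfrac v{1+v}}\,G\right).$$
Thus $(\log q_v)'(t)=-t/(1+v)+O(1)$. For $t\ge-1$, $s\ge0$ and $j\in\{1,2,4\}$, this yields
$$\begin{gathered}q_v(t+s)\le Cq_v(t)e^{-(2+t)s/2},\qquad P(S+\sqrt vG>t)\asymp\frac{q_v(t)}{2+t},\\E(S+\sqrt vG-t)_+^j\le\frac{Cq_v(t)}{(2+t)^{j+1}}.\end{gathered}\tag{3}$$
The formula for $q_v$ and the heat equation also give
$$q_v(t)\asymp q(t)e^{vt^2/2}\quad(v\le A^2/L,\ |t|\le2\sqrt L),\qquad H_v(t)-H_0(t)=\tfrac12\int_0^vq_u(t)\,du.\tag{4}$$

Let $t_*$ be the largest solution of $mq(t_*)=\nu p\sqrt L$, and put $t^+=t_*+L^{-1/2}$. Then $t_*\sim\sqrt{2L}$ and $q(t^+)\asymp q(t_*)$. By (3),
$$mq(t)(2+t)\ge c\nu pL\qquad(-1\le t\le t^+).\tag{5}$$

*Step 1: a single sample.* Let $x_1,\dots,x_m$ be independent with density $q_v$, where $v\le A^2/L$. Put $N(t)=\#\{i:x_i>t\}$. We claim that, whp, for all $t\in[-1/2,t^+]$,
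$$\Big|\sum_i(x_i-t)_+-mH_v(t)\Big|\le\frac{mq(t)}L,\qquad N(t)\le\frac{Cmq_v(t)}{2+t}.\tag{6}$$
Define
$$W=\int_{-1}^\infty\frac{|N(s)-EN(s)|}{mq(s\wedge t^+)}\,ds.$$
By (3), the first difference in (6) is at most $Cmq(t)W$ throughout $[-1,t^+]$.

We have $E|N(s)-EN(s)|\le\sqrt{EN(s)}$. Also $q(t^+)/q(s)\le e^{-t^+(t^+-s)/4}$ for $-1\le s\le t^+$. Together with (3)–(5), these bound the expected integrand by
$$C_{A,\nu}(pL)^{-1/2}e^{-c\sqrt L|s-t^+|}.$$
So $EW\le C_{A,\nu}/(L\sqrt p)$. Markov's inequality proves the first bound on all of $[-1,t^+]$.

The second bound follows from the first, from (3), and from $N(t)\le2(2+t)\sum_i(x_i-t')_+$ with $t'=t-1/\{2(2+t)\}$.

*Step 2: a score with trimmed extremes.* Put $r_0=L^{-1/2}$. Let $\mathcal C\subset\mathbb R^n$ consist of the vectors $u$ that satisfy, in each class,
$$\max_iu_i\le t_*,\qquad\sum_i(u_i-t)_+\le mH_0(t)+\frac{Mmq(t)}L\quad(0\le t\le t_*),\tag{7}$$
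along with the corresponding lower-tail conditions. This set is nonempty, compact and convex.

Let $x=\mathbf S+r_0g$ with $g$ standard normal, and obtain $x'$ by clipping $x$ at the four tail cutoffs. By (4) and (6), $x'\in\mathcal C$ whp, for a constant $M$ independent of $\nu$ and $A$. By (3), $\|x-x'\|^2$ has mean at most $C\nu p/L$ and variance at most $C\nu p/L^2$. Fix $\nu$ small enough that $\|x-x'\|\le r_0\sqrt p/2$ whp.

If no $\mathbf S+\mathbf Zw$ with $\|w\|\le r_0$ belongs to $\mathcal C$, strict separation gives
$$\min_{\|b\|=1}\max_{\|w\|\le r_0}\Big\{b^T\mathbf Zw+b^T\mathbf S-\min_{u\in\mathcal C}b^Tu\Big\}<0.$$
Apply (2) conditionally on $\mathbf S$, replacing $b^T\mathbf Zw$ by $\|w\|g^Tb+h^Tw$. Choosing $w=r_0h/\|h\|$ bounds the comparison problem below by $r_0\|h\|-\|x-x'\|$, which is positive whp. Hence, whp, there exists
$$u^\circ=\mathbf S+\mathbf Zw^\circ\in\mathcal C\quad\text{with }\|w^\circ\|\le r_0.$$

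*Step 3: tilted scores are more dispersed.* Put $r_1=Ar_0$. We claim that, for large $A$, whp,
$$\sum_i(S_i+Z_i^Tw-t)_+\ge mH_0(t)+\frac{2Mmq(t)}L\tag{8}$$
for all $\|w\|=r_1$ and $t\in[-1/2,t^+]$, in all four tails.

Write the left side as $\max_{b\in[0,1]^m}\sum_ib_i(S_i+Z_i^Tw-t)$. Subtract the right side and apply (2), minimizing over $(w,t)$. In the comparison problem put $x_i=S_i+r_1g_i$ and choose $b_i=\mathbb I(x_i>t)$. Its value at $t$ is at least
$$\sum_i(x_i-t)_+-r_1\|h\|\sqrt{N(t)}-mH_0(t)-2Mmq(t)/L.$$

Let $B(t)=e^{r_1^2t^2/4}\ge1$. Integrating over $[r_1^2/2,r_1^2]$ in (4) gives
$$H_{r_1^2}(t)-H_0(t)\ge cr_1^2q(t)B(t).$$
By (4)–(6), whp,
$$r_1\|h\|\sqrt{N(t)}\le Cr_1mq(t)B(t)/\sqrt{\nu L}.$$
The comparison value is therefore at least
$$\frac{mq(t)}L\left\{(cA^2-CA/\sqrt\nu)B(t)-1-2M\right\}.$$
This is positive for all $t$ once $A$ is large, which proves (8).

*Step 4: the upper bound.* Whp, both class means of $\mathbf Z$ have norm at most $C\epsilon$. The class means of $\mathbf S$ are bounded and their difference is bounded away from zero. Therefore, for $\|w\|,\|w'\|\le1$, the unique affine map $u\mapsto au+b$ that gives $\mathbf S+\mathbf Zw$ the class means of $\mathbf S+\mathbf Zw'$ satisfies
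$$|a-1|+|b|\le C\epsilon.\tag{9}$$

Let $u$ be the vector of fitted values of a nonconstant score with tilt above $r_1$. If its class means coincide, a constant score dominates it, so it is not attainable. Otherwise, transform $u$ affinely to have the class means of $u^\circ$. This changes neither its tilt nor its attainability.

The slope vector never vanishes on the segment from $u^\circ$ to $u$, because the class means stay distinct. So some point $u'=(1-\lambda)u^\circ+\lambda u$, with $0<\lambda<1$, has tilt exactly $r_1$. It has the form $a(\mathbf S+\mathbf Zw)+b$, with $\|w\|=r_1$ and $a,b$ as in (9).

For $t\in[0,t_*]$, apply (8) at $t'=(t-b)/a$. Here $|t'-t|\le C\epsilon\sqrt L$, so $t'\in[-1/2,t^+]$. Using (3),
$$\sum_i(u_i'-t)_+\ge mH_0(t)+mq(t)\left\{\frac{2M-o(1)}L-C\epsilon\sqrt L\right\}\ge\sum_i(u_i^\circ-t)_+.$$
The last step uses (7) and $\epsilon L^{3/2}\to0$. For $t>t_*$ the final sum is zero. The lower-tail argument and equality of means give the same comparison for $t\le0$. Thus $u^\circ\preceq u'$.

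For convex $\varphi$, in each class,
$$\sum_i\varphi(u_i^\circ)\le\sum_i\varphi(u_i')\le(1-\lambda)\sum_i\varphi(u_i^\circ)+\lambda\sum_i\varphi(u_i).$$
Hence $u^\circ\preceq u$. The two vectors differ, because their tilts differ and the design has full rank. By Proposition 2.1, $u$ is not attainable. This proves $T_n\le A^2/L$ whp.

*Step 5: the lower bound.* Minimize $\sum_iu_i^2$ over linear scores that have the class means of $\mathbf S$ and are at most $t_*+r_0/4$ throughout class 1. By Step 2 and (9), this problem is feasible whp. Its solution is unique, nonconstant and attainable.

Let $J$ be the set of class 1 patients with $S_i>t^+$. By (3), $|J|\ge c\nu p$ whp. Independence of $\mathbf Z$ and $\mathbf S$ then gives $\||J|^{-1}\sum_{i\in J}Z_i\|\le C/\sqrt\nu$ whp. For a small enough constant $c'$, every $\|w\|\le c'r_0$ therefore satisfies
$$\max_{i\in J}(S_i+Z_i^Tw)\ge t^+-Cc'r_0/\sqrt\nu\ge t_*+r_0/2.$$
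Matching class means by (9) lowers this bound by only $o(r_0)$. No score with tilt at most $c'r_0$ is feasible, so $T_n\ge c'^2/L$ whp. ∎

### Proof of Theorem 4.2

(a) Let $Q$ be the law under which the group's features are standard normal and independent of its labels, with everything else unchanged. By Assumption 2, a nonzero fitted slope has uniformly distributed direction under $Q$. For fixed $x>0$, the spherical cap formula gives
$$Q(\hat\tau^2\le x)\le\exp\{-\tfrac p2\log(1+1/x)+o(p)\}.$$
Under $P$, $n^{-1}\log(dP/dQ)\to D$ in probability. So for each $\delta>0$,
$$P(\hat\tau^2\le x)\le e^{n(D+\delta)}Q(\hat\tau^2\le x)+o(1).$$
For small $\delta$, this tends to zero whenever $\kappa\log(1+1/x)>2D$.

(b) Let $d$ be the difference of the class mean vectors and $\mathbf W$ the within-class scatter matrix. The least squares slope is a positive multiple of $b_{\rm LS}=\mathbf W^{-1}d$.

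Condition on the labels, the class means, $\mathbf W$ and all external data. The within-class residual matrix is $\mathbf U\mathbf W^{1/2}$, where the law of $\mathbf U$ is invariant under right multiplication by orthogonal matrices. If $O$ is orthogonal and fixes $\mathbf W^{-1/2}d$, the affine recoding
$$x\mapsto\bar X_0+\mathbf W^{1/2}O\mathbf W^{-1/2}(x-\bar X_0)$$
therefore preserves the conditional law of the sample.

By Assumption 2, the law of $\mathbf W^{1/2}\hat b$ is invariant under these $O$, where $\hat b$ is the fitted slope. So $\hat b$ lies in the span of $b_{\rm LS}$ and $\mathbf W^{-1/2}\zeta$, where $\zeta$ is uniform on the unit sphere orthogonal to $\mathbf W^{-1/2}d$.

Since $\kappa<1$, $\mathbf W$ has bounded condition number whp. Hence $\mathbf W^{-1/2}\zeta$ is asymptotically orthogonal to both $b_{\rm LS}$ and the true direction $e_1$. For $\hat b\ne0$ it follows that
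$$\cos^2(\hat b,e_1)\le\cos^2(b_{\rm LS},e_1)+o_P(1).$$

It remains to compute the classical limit on the right. We have $\cos^2(d,e_1)\to\Delta^2/\{\Delta^2+\kappa/(\pi_0\pi_1)\}$. The Wishart matrix $\mathbf W$ is independent of $d$. Block inversion shows that $b_{\rm LS}$ is proportional to $d/\|d\|+\xi$, where $\xi$ has uniform direction in $d^\perp$. Its squared norm is a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{n-p}$ variables, and so tends to $\kappa/(1-\kappa)$. Thus
$$\cos^2(b_{\rm LS},e_1)\to\frac{(1-\kappa)\Delta^2}{\Delta^2+\kappa/(\pi_0\pi_1)}=\frac1{1+\tau_\kappa^2}.\qquad∎$$

## Appendix C. Proofs for Section 5

### Proof of Theorem 5.1

Constant rules handle $\alpha\in\{0,1\}$. Fix $\alpha\in(0,1)$. For each $\omega$, choose a threshold giving FPR $\alpha$, and let $\rho(\omega)$ be the resulting TPR. It does not depend on the threshold chosen, because $P_{k0}$ and $P_{k1}$ have the same null sets.

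If $\omega_i\to\omega$, the thresholds are bounded. Along any subsequence on which they converge, both rates converge by dominated convergence, since lines have probability zero. Thus $\rho$ is continuous.

By the Neyman–Pearson lemma, $\rho(0)={\rm ROC}_k(\alpha)$ and $\rho(\pi)=1-{\rm ROC}_k(1-\alpha)$. Every intermediate value is attained. Finally, the common operating point of any equalized-odds classifier lies in every $\mathcal Z_k$. ∎

### Proof of Theorem 5.2

Almost surely, as $\omega$ increases, the held-out ordering changes by one adjacent transposition at a time, with quadratically many changes. Each changes $\hat\rho_k$ by at most $1/m_{k1}$. So Step 3 succeeds, and the running time is polynomial.

Half-planes have VC dimension three. Hence, with probability at least $1-\delta$, their empirical and true probabilities differ by at most $\gamma_0=C_0\sqrt{\log(2K/\delta)/m}\ge1/m$ in every group and class (Devroye and Lugosi, 2001). On this event, each returned operating point is within $2\gamma_0$ of the selected pair in both coordinates.

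Let $(\alpha^*,\rho^*)$ be the optimal fair point, with cost $\mathcal R^*$. If $\rho^*-\alpha^*\le2e+5\gamma_0$, the best constant rule costs at most
$$\mathcal R(\alpha^*,\alpha^*)\le\mathcal R^*+2e+5\gamma_0.$$

Otherwise, put $\alpha=\alpha^*+2\gamma_0<1$. At $\omega=0$ the rule has true FPR at least $\alpha^*$, so
$$\hat\rho_k(\alpha,0)\ge\rho^*-e-\gamma_0.$$
At $\omega=\pi$ it has true FPR $\alpha'\le\alpha+\gamma_0$. Its true TPR is at most $1-{\rm ROC}_k(1-\alpha')+e\le\alpha'+e$, so
$$\hat\rho_k(\alpha,\pi)\le\alpha^*+e+4\gamma_0.$$
The pair $(\alpha,\rho^*-e-\gamma_0)$ is therefore feasible in Step 2, with cost at most $\mathcal R^*+e+2\gamma_0$. Taking $\gamma=7\gamma_0$ completes the proof. ∎
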